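\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\OT}{\overline{\Omega_T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{Ghost Waves in Path-Norm Regularized Two-Layer Physics Informed Neural Networks without Boundary Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Physics informed neural networks (PINNs) for wave equations are often trained without boundary loss, because experiments suggest that the network then supplies an absorbing boundary by itself. In this article, we decide whether this is true for two-layer networks of arbitrary width that nearly minimize the population loss plus a path norm penalty. The equation has constant speed and no source. For $ReLU^k$ with $k\ge3$, absorption becomes exact as the penalty and the relative optimization error vanish, for all smooth compactly supported data in dimension one and for smooth radial pulses in odd dimensions. For general data it fails in every dimension $d\ge2$, on every bounded Lipschitz domain, and also for tanh ($k=0$) and softplus ($k=1$). Given $K<2$, we construct smooth data in any prescribed ball, with energy tending to zero, for which every network within a factor $K$ of the optimal objective has an error of order one, once the penalty weight is below a fixed multiple of the energy. Such networks stay bounded for data in $H^r\times H^{r-1}$ with $r\ge k+(d+1)/2$. For every smaller $r\ge1$ and Baire-generic data, the error tends to infinity along a sequence of vanishing penalties while the loss tends to zero. No penalty equivalent to the path norm restores convergence for all smooth data.
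\end{abstract}

\section{Introduction}

Waves in acoustics, seismology and electromagnetism usually travel in regions much larger than any computational domain. The domain has to be truncated, and the artificial boundary should let waves leave without sending anything back. Absorbing boundary conditions \cite{EM} and perfectly matched layers \cite{Ber} were invented for this purpose, and adapting them to general geometries still takes considerable effort \cite{WYY}.

Physics informed neural networks (PINNs) \cite{RPK} appear to remove this difficulty. Several groups have found that a network trained only on the equation and the initial data lets waves pass out of the domain \cite{RHSK,WangH,WangL,Ding}. Jiao, Liu, Yang and Yuan \cite{JLYY} single out this observation as a main attraction of PINNs for wave simulation and inverse scattering. They then introduce a stabilized loss and analyze the problem with prescribed boundary values, so the observation itself is left unexplained. Recent papers attribute it to the smoothness of the network \cite{SM,Disk}, while others build in an open boundary explicitly \cite{LPM,SHT}. Related experiments with missing boundary conditions can be found in \cite{HNR,BKK}. To our knowledge the published explanations are heuristic. Smoothness alone cannot be the reason, since infinitely many smooth solutions share the same initial data in the domain. The question is which of them the training selects.

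In this work, we answer this question for two-layer networks with a path norm penalty. This is the standard variational model of a network that learns its features \cite{Bach,EMW,CB}, and it is used for $ReLU^3$ PDE solvers in \cite{LY}. In one dimension, $ReLU^3$ networks select exactly the outgoing solution. In higher dimensions the network may add a \emph{ghost}: a wave that enters through the boundary and can be arbitrarily larger than the true solution. The reason is that a neuron extends along an entire hyperplane. A wave starting inside the domain and a wave starting outside use the same neurons when their fronts have common tangent planes. Since the penalty is of $L^1$ type, the two waves together can cost less than the first one alone.

The description of the path norm by measures on hyperplanes is due to \cite{SESS,OWSS,PN}. The Sobolev exponent in our upper bound is that of \cite{MSX}, and plane waves are used to propagate Barron data in \cite{Cho}. Our lower bounds use dual certificates, as in Beurling's minimal extrapolation \cite{Beu} and in super-resolution \cite{CF}, together with a local smoothing computation of Agmon--H\"ormander type \cite{AH}. The iteration in Theorem~\ref{thm:equiv} follows the idea of Riesz products and of Ornstein's $L^1$ non-inequality \cite{Orn}. The new ingredient is an additivity property of the path norm (Proposition~\ref{prop:add}), which converts small oscillations of the initial data into a large wave elsewhere. Our results can be summarized in four points.

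\medskip
\noindent\textbf{Main contributions}

$\bullet$ We prove exact absorption for $ReLU^k$, $k\ge3$, in the limit of vanishing penalty and relative optimization error. It holds for all smooth compactly supported data if $d=1$, and for smooth radial data supported in a ball inside the domain if $d$ is odd (Theorem~\ref{thm:abs}).

$\bullet$ We disprove absorption for every $d\ge2$, for $ReLU^k$, tanh and softplus. For suitable smooth data of frequency $\Lambda$, every network that reduces the loss by a fixed factor, with path norm at most $K<2$ times the least one needed to fit the data, satisfies
\[
\|u_\phi-u^*\|_{H^1(\Omega_T)}\ \ge\ c\,\Lambda^{k+(d-1)/2}\,\|u^*\|_{H^1(\Omega_T)} ,
\]
where $u^*$ is the outgoing solution (Theorem~\ref{thm:ghost}).

$\bullet$ We find the sharp Sobolev exponent $k+(d+1)/2$ from which near-minimizers stay bounded when $d\ge2$. Below it, they diverge for generic data along a sequence of vanishing penalties (Theorem~\ref{thm:generic}).

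$\bullet$ We show that for $d\ge2$ the outgoing solution can cost arbitrarily many times more than fitting its data. Hence no equivalent penalty gives convergence for all smooth data (Theorem~\ref{thm:equiv}).

\medskip
All results concern the population loss and constant wave speed. These theorems do not cover deep networks or training without a penalty.

Section~\ref{sec:method} sets up the networks and the method. Section~\ref{sec:analysis} contains the convergence and divergence theorems. Two examples are worked out in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes. The remaining proofs are collected in the Appendix.

\section{The boundary-free PINNs method}\label{sec:method}

We first fix the network class and the associated seminorm, and then state the training problem.

\subsection{Preliminary}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, for instance $(0,1)^d$, and let $\Omega_T=\Omega\times(0,T)$ with $T>0$. We write
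\[
z=(x,t),\qquad \Box=\partial_t^2-\Delta,\qquad u[0]=(u(\cdot,0),u_t(\cdot,0)),\qquad \cH^r=H^r\times H^{r-1},\qquad \langle u,h\rangle=\int uh\,dz .
\]
The polynomials in $z$ of degree at most $k$ form the space $\mathbb P_k$. Trigonometric polynomials are real and $2\pi$-periodic, and $\av$ denotes the mean value.

Fix an integer $k\ge0$ and put
\[
\sigma(t)=\frac{t^k}{k!}\,1_{t>0},\qquad r_*=k+\frac{d+1}{2}.
\]
The activation is any function $\rho=\sigma*\varpi\in C^2(\R)$, where $\varpi$ is a probability measure with finite $k$-th moment. This includes $ReLU^k/k!$ for $k\ge3$, softplus for $k=1$, and the sigmoid and $(1+\tanh)/2$ for $k=0$. A network and its \emph{path norm} are
\[
u_\phi(z)=\sum_{j=1}^n a_j\rho(w_j\cdot z-b_j)+q(z),\qquad \|\phi\|=\sum_{j=1}^n|a_j|\,|w_j|^k ,
\]
where the width $n$ is arbitrary, $w_j\ne0$, and $q\in\mathbb P_k$ is not penalized, as in \cite{PN}. For tanh, $q$ is the output bias and $\|\phi\|$ is the $\ell^1$ norm of the outer weights. For $ReLU^k$, homogeneity makes the path norm interchangeable with the weight decay $\frac12\sum_j(a_j^2+|w_j|^{2k})$.

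Next we introduce the corresponding seminorm on functions. A \emph{neuron} is a pair $(\theta,b)\in S^d\times\R$ with $\theta=(\theta_x,\theta_t)$ and $\theta_t\ge0$. For a compactly supported signed measure $\mu$ on the neurons, with total variation $\|\mu\|$, let
\[
N\mu(z)=\int\sigma(\theta\cdot z-b)\,d\mu(\theta,b),\qquad N^*h(\theta,b)=\int\sigma(\theta\cdot z-b)h(z)\,dz .
\]
We say that $\mu$ \emph{represents} $u$ if $u-N\mu\in\mathbb P_k$ on $\Omega_T$, and define
\[
\|u\|_\cB=\inf\{\|\mu\|:\ \mu\text{ represents }u\}\in[0,\infty].
\]
The restriction $\theta_t\ge0$ is harmless, because $\sigma(t)+(-1)^k\sigma(-t)$ is a polynomial almost everywhere. Neurons with $|b|>\sup_{\Omega_T}|z|$ give polynomials on $\Omega_T$ and can be dropped. Since $\rho$ is an average of translates of $\sigma$, it follows that
\begin{equation}\label{eq:BP}
\|u_\phi\|_\cB\le\|\phi\|.
\end{equation}
The remaining neurons form a compact set, on which $\sigma(\theta\cdot z-b)$ depends continuously on $(\theta,b)$ in $L^2(\Omega_T)$. Hence a finite infimum is attained. Also, each ball $\{\|u\|_\cB\le A\}$ is closed in $L^2(\Omega_T)$, being the sum of a compact set and $\mathbb P_k$. The bipolar theorem and the density of $C_c^\infty\cap\mathbb P_k^\perp$ in $\mathbb P_k^\perp$ now give
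\begin{equation}\label{eq:dual}
\|u\|_\cB=\sup\{\langle u,h\rangle:\ h\in C_c^\infty(\Omega_T),\ h\perp\mathbb P_k,\ \sup|N^*h|\le1\},\qquad u\in L^2(\Omega_T).
\end{equation}

On the neurons with $\theta_t>0$ we use the coordinates $(p,s)\in\R^d\times\R$ defined by
\[
\sigma(\theta\cdot z-b)=(1+|p|^2)^{-k/2}\sigma(t-p\cdot x-s).
\]
The front of this neuron reaches a point $y\in\R^d$ at the \emph{arrival time}
\[
s_y=s+p\cdot y .
\]
Compactly supported functions of $(p,s)$ are extended by zero to the neurons with $\theta_t=0$. A \emph{density} is a function $m\in C_c^\infty(S^{d-1}\times\R)$, regarded as a measure on $\{|p|=1\}$, so that $\|m\|$ is its $L^1$ norm. Then $Nm$ is a smooth solution of $\Box u=0$ on $\R^{d+1}$.

\subsection{Boundary-free PINNs for wave equations}

Let $f=(\varphi,\psi)\in\cH^1$ have compact support in $\Omega$. The \emph{outgoing solution} $u^*$ is defined by
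\[
\begin{cases}
u^*_{tt}-\Delta u^*=0, & (x,t)\in\R^d\times(0,T),\\
u^*(x,0)=\varphi(x),\quad u^*_t(x,0)=\psi(x), & x\in\R^d .
\end{cases}
\]
A perfectly absorbing boundary would reproduce $u^*$ on $\Omega_T$. We take the stabilized loss of \cite{JLYY} and delete its boundary term:
\[
\cL_f(u)=\|\Box u\|_{L^2(\Omega_T)}^2+\|u(\cdot,0)-\varphi\|_{H^1(\Omega)}^2+\|u_t(\cdot,0)-\psi\|_{L^2(\Omega)}^2 .
\]
This makes sense for all $f\in\cH^1(\Omega)$, and $\cL_0$ is the loss for zero data. For $\gamma>0$ the training objective is
\[
J_\gamma(\phi)=\cL_f(u_\phi)+\gamma\|\phi\| .
\]
We call $\phi$ a \emph{$K$-minimizer} if $J_\gamma(\phi)\le K\inf J_\gamma$. The factor $K\ge1$ accounts for finite width, sampling and optimization together.

The least path norm needed to fit the data is
\[
\cC(f)=\lim_{\eta\downarrow0}\ \inf\{\|\phi\|:\ \cL_f(u_\phi)\le\eta\}.
\]
It depends only on $f|_\Omega$. Since $\cL_f(u)^{1/2}$ is a seminorm in $(u,f)$, the functional $\cC$ is subadditive, absolutely homogeneous and lower semicontinuous on $\cH^1(\Omega)$, and
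\begin{equation}\label{eq:infJ}
\inf J_\gamma\le\|f-f'\|_{\cH^1(\Omega)}^2+\gamma\,\cC(f')\qquad\text{for every }f' .
\end{equation}
In particular, every $K$-minimizer satisfies
\begin{equation}\label{eq:Kmin}
\|\phi\|\le K\cC(f),\qquad \cL_f(u_\phi)\le K\gamma\,\cC(f).
\end{equation}

\begin{remark}
Near-minimizers can be computed. Draw the $(w_j,b_j)$ independently from a distribution of full support and freeze them. Minimizing $J_\gamma$ over the other parameters is a convex lasso problem, and by continuity its value tends almost surely to $\inf J_\gamma$ as the width grows.
\end{remark}

\section{Convergence analysis of boundary-free PINNs}\label{sec:analysis}

We begin with three basic upper bounds. Let $B'$ be a fixed ball containing the $(T+1)$-neighborhood of $\Omega$.

\begin{lemma}\label{lem:upper}
\emph{(i)} If $m$ is a density, $q\in\mathbb P_k$ and $\Box q=0$, then $\cC((Nm+q)[0])\le\|m\|$.

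\emph{(ii)} If $d\ge2$ and $u$ is a smooth solution of $\Box u=0$ on $\R^{d+1}$, then
\[
\|u\|_\cB+\cC(u[0])\le C\|u[0]\|_{\cH^{r_*}(B')}.
\]

\emph{(iii)} If $u\in C^2(\OT)$, then $\|u\|_{L^\infty(\Omega_T)}\le C\big(\|u\|_\cB+\cL_0(u)^{1/2}\big)$.
\end{lemma}

\begin{proof}See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Exact absorption}

In the following two situations the penalty acts as a perfectly transparent boundary, at all frequencies and for every $T$.

\begin{theorem}[Exact absorption]\label{thm:abs}
Let $k\ge3$ and $f\in C_c^\infty(\Omega)^2$. Assume either that $d=1$, or that $d$ is odd and $f$ is radial about the center of a closed ball that contains its support and lies in $\Omega$. If $\cL_f(u_{\phi_n})\to0$ and $\limsup\|\phi_n\|\le\cC(f)$, then
\[
u_{\phi_n}\to u^*\quad\text{in }C^2(\OT).
\]
This applies to $K_n$-minimizers of $J_{\gamma_n}$ whenever $\gamma_n\to0$ and $K_n\to1$.
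\end{theorem}

\begin{proof}
See Appendix~\ref{app:abs}.
\end{proof}

For the rest of Section~\ref{sec:analysis} we assume $d\ge2$ and fix an arbitrary open ball $B$ with $\overline B\subset\Omega$.

\subsection{Focusing waves}

A density that oscillates rapidly in the arrival time $s_y$ produces a wave that focuses at $y$. This wave starts from the compact set
\[
E_y(m)=\{y-s_y\,p:\ (p,s)\in\supp m\}.
\]

\begin{lemma}\label{lem:focus}
Let $y\in\R^d$, let $m$ be a density with $s_y>0$ on its support, and let $\Pi$ be a trigonometric polynomial with mean zero. Put $v_\Lambda=N[m\,\Pi(\Lambda s_y)]$. As $\Lambda\to\infty$:

\emph{(i)} $\|v_\Lambda\|_{L^\infty(\Omega_T)}=O(\Lambda^{-k-1})$, and $\|v_\Lambda[0]\|_{\cH^r(B')}=O(\Lambda^{r-r_*})$ for every $r\ge1$.

\emph{(ii)} On compact sets disjoint from $E_y(m)$, the data $v_\Lambda[0]$ and all their derivatives are $O(\Lambda^{-n})$ for every $n$.
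\end{lemma}

\begin{proof}
See Appendix~\ref{app:focus}.
\end{proof}

Combining Lemma~\ref{lem:focus}(ii) with Lemma~\ref{lem:upper}(ii), we obtain two facts that will be used repeatedly.
\begin{itemize}
\item[(F1)] If $\zeta\in C_c^\infty(\R^d)$ equals $1$ near $E_y(m)$, then the solution $e_\Lambda$ of $\Box e=0$ with data $(1-\zeta)v_\Lambda[0]$ satisfies $\|e_\Lambda\|_{C^2(\OT)}+\|e_\Lambda\|_\cB+\cC(e_\Lambda[0])=O(\Lambda^{-n})$ for every $n$.
\item[(F2)] If $E_y(m)\cap\overline\Omega=\emptyset$, then $\cC(v_\Lambda[0])\to0$. This is (F1) with $\zeta=0$ on $\Omega$.
\end{itemize}

The next lemma provides neurons that carry both a wave starting in $B$ and a wave entering from outside. It is the step that is impossible in one dimension.

\begin{lemma}\label{lem:geom}
There are $y_0\in B$, $y_1\in\Omega$ and a nonzero density $m_0\ge0$ such that
\[
0<s_{y_0}<\min\{T,\dist(y_0,\partial B)\}\quad\text{and}\quad 0<s_{y_1}<T\qquad\text{on }\supp m_0,
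\]
and such that $E_{y_0}(m_0)\subset B$ and $E_{y_1}(m_0)\cap\overline\Omega=\emptyset$.
\end{lemma}

\begin{proof}
By Rademacher's theorem, $\partial\Omega$ is differentiable at some point $y$, with inner normal $\mathbf n$. Choose $y_0\in B$ so that $y-y_0$ is not parallel to $\mathbf n$. Then there is a unit vector $p_0\perp y-y_0$ with $p_0\cdot\mathbf n>0$. For small $\epsilon>0$ we have $y_1:=y+\epsilon p_0\in\Omega$ and $y-\epsilon p_0\notin\overline\Omega$. The neuron with $p=p_0$ and $s_{y_0}=\epsilon$ has $s_{y_1}=2\epsilon$ and $y_1-s_{y_1}p_0=y-\epsilon p_0$. It suffices to support $m_0$ close to this neuron.
\end{proof}

\subsection{Lower bound of the path norm}

A function on a bounded domain has many representing measures. However, their rapid oscillations in $s_y$ are all determined by the function near the segment $\{y\}\times(0,T)$. At early arrival times they are determined by the quantities in the loss.

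\begin{lemma}\label{lem:detect}
Let $y\in\Omega$, and let $g(p,s)\in C_c^\infty(\R^d\times\R)$ satisfy $0<s_y<T$ on its support. There are complex-valued $h_\tau\in C_c^\infty(\Omega_T)$, $|\tau|\ge1$, such that whenever $\mu$ represents $u$,
\begin{equation}\label{eq:detect}
\Big|\int g\,e^{i\tau s_y}\,d\mu-\langle u,h_\tau\rangle\Big|\le C|\tau|^{-1/2}\|\mu\| .
\end{equation}
Moreover:

\emph{(a)} $|\langle u,h_\tau\rangle|\le C|\tau|^{k+1}\|u\|_{L^\infty(\Omega_T)}$.

\emph{(b)} $\langle u,h_\tau\rangle\to0$ as $|\tau|\to\infty$, for each fixed $u\in C^\infty(\OT)$.

\emph{(c)} If also $s_y<\dist(y,\partial\Omega)$ on $\supp g$, then $|\langle u,h_\tau\rangle|\le C|\tau|^{r_*-1}\cL_0(u)^{1/2}$ for all $u\in C^2(\OT)$.

\noindent The constant $C$ does not depend on $\tau$, $u$ or $\mu$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:detect}.
\end{proof}

We deduce that a density concentrated near many level sets of $s_y$ has to be paid for almost in full, in addition to any fixed wave that accompanies it.

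\begin{proposition}[Additivity]\label{prop:add}
For every $\delta\in(0,1)$ there is a trigonometric polynomial $P\ge0$ with mean $1$ and the following property. Let $y\in\Omega$, let $m$ be a density with $0<s_y<T$ on its support, let $V\in C^\infty(\OT)$, and let $\Lambda_n\to\infty$. Let $e_n\in C^2(\OT)$ converge to $e$ in $L^2(\Omega_T)$. Assume either that all $e_n$ vanish, or that
\[
s_y<\dist(y,\partial\Omega)\ \text{ on }\supp m\qquad\text{and}\qquad \Lambda_n^{r_*-1}\cL_0(e_n)^{1/2}\to0 .
\]
Then
\begin{equation}\label{eq:add}
\liminf_{n\to\infty}\big\|V+e_n+N[m\,P(\Lambda_ns_y)]\big\|_\cB\ \ge\ (1-\delta)\big(\|V+e\|_\cB+\|m\|\big).
\end{equation}
\end{proposition}

\begin{proof}
Put $\epsilon=\delta/6$. Let $\kappa(\vartheta)=\cos^{2l}(\vartheta/2)$, with $l$ so large that $\av\kappa\le\epsilon$. Let $P$ be a Fej\'er kernel of such high order that $\beta:=\av(\kappa P)\ge1-\epsilon$. Write $m_n=mP(\Lambda_ns_y)$. By the Riemann--Lebesgue lemma, $\|m_n\|\to\|m\|$.

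We may assume that the left side of \eqref{eq:add} is a finite number $M$. Passing to a subsequence, choose $\mu_n$ representing $V+e_n+Nm_n$ with $\|\mu_n\|\to M$.

Take $h$ as in \eqref{eq:dual} and set $g_1=N^*h$, which is smooth in $(p,s)$. Take a smooth function $g_0(p,s)$ with $|g_0|\le1$. Take a smooth cutoff $0\le\chi\le1$ that equals $1$ on $\supp m$ and has compact support on which the assumed bounds for $s_y$ still hold. Define
\[
G_n=g_1+\kappa(\Lambda_ns_y)\,\chi\,(g_0-g_1).
\]
At each neuron this is a convex combination of $g_0$ and $g_1$, so $|G_n|\le1$.

The measure $\mu_n-m_n$ represents $V+e_n$, and therefore $\int g_1\,d(\mu_n-m_n)\to\langle V+e,h\rangle$. Expand $\kappa$ into its finitely many harmonics. By Lemma~\ref{lem:detect}, with (b) applied to $V$ and (c) to $e_n$, each nonconstant harmonic contributes $o(1)$ to $\int G_n\,d(\mu_n-m_n)$. The constant harmonic contributes at most $2\epsilon\|\mu_n-m_n\|$ in absolute value. Hence
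\[
\liminf\int G_n\,d(\mu_n-m_n)\ge\langle V+e,h\rangle-2\epsilon(M+\|m\|).
\]
On the other hand, the Riemann--Lebesgue lemma gives
\[
\int G_n\,dm_n\to\int\big(g_1+\beta(g_0-g_1)\big)\,dm\ \ge\ \int g_0\,dm-2\epsilon\|m\| .
\]
Add these two relations and use $\int G_n\,d\mu_n\le\|\mu_n\|$. Taking the supremum over $h$ and $g_0$ yields
\[
(1+2\epsilon)M\ge\|V+e\|_\cB+(1-4\epsilon)\|m\|,
\]
which implies \eqref{eq:add}.
\end{proof}

\subsection{Ghost waves}

We can now state the main result. Note that $\cL_f(0)=\|f\|_{\cH^1}^2$ is the loss of the zero network, and that $r_*-1=k+(d-1)/2>0$.

\begin{theorem}[Ghost waves]\label{thm:ghost}
Let $d\ge2$ and $1\le K<2$. There are $c,\Lambda_0>0$ and nonzero data $f_\Lambda\in C_c^\infty(B)^2$, $\Lambda\ge\Lambda_0$, with
\[
\cC(f_\Lambda)\le1,\qquad \|f_\Lambda\|_{\cH^r}\le C_r\Lambda^{r-r_*}\quad\text{for all }r\ge1,
\]
such that for every $u\in C^2(\OT)$,
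\begin{equation}\label{eq:ghost}
\cL_{f_\Lambda}(u)\le c\,\cL_{f_\Lambda}(0)\ \text{ and }\ \|u\|_\cB\le K\qquad\Longrightarrow\qquad\|u\|_{L^2(\Omega_T)}\ge c .
\end{equation}
In particular, every network with $\cL_{f_\Lambda}(u_\phi)\le c\,\cL_{f_\Lambda}(0)$ and $\|\phi\|\le K\cC(f_\Lambda)$ satisfies
\[
\|u_\phi-u^*\|_{L^2(\Omega_T)}\ge\frac c2,\qquad\text{whereas}\qquad\|u^*\|_{H^1(\Omega_T)}\le C\Lambda^{1-r_*}.
\]
This includes every $K$-minimizer with $0<\gamma\le\frac c2\cL_{f_\Lambda}(0)$.
\end{theorem}

\begin{proof}
Choose $\delta\in(0,1/2)$ with $2(1-\delta)(1-2\delta)>K$. Take $y_0,y_1,m_0$ from Lemma~\ref{lem:geom}, normalized by $\frac2\pi\|m_0\|=1-\delta$.

\emph{Step 1: the ghost.} Let $m=m_0\cos(\lambda s_{y_1})$ and $W=Nm$. As $\lambda\to\infty$, we have $\|m\|\to1-\delta$, and $\cC(W[0])\to0$ by (F2).

To bound $\|W\|_\cB$ from below, let $\mu$ be an optimal measure for $W$. Then $\mu-m$ represents zero and is bounded uniformly in $\lambda$. Let $\kappa$ be a trigonometric polynomial with mean zero and $|\kappa|\le1$. Let $0\le\chi\le1$ be a smooth cutoff equal to $1$ on $\supp m_0$ and compactly supported in $\{0<s_{y_1}<T\}$. By \eqref{eq:detect},
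\[
\|W\|_\cB\ge\int\chi\,\kappa(\lambda s_{y_1})\,d\mu=\int\kappa(\lambda s_{y_1})\,dm+o(1)\to\|m_0\|\av(\kappa\cos).
\]
Taking for $\kappa$ the Fej\'er means of $\operatorname{sign}\cos$, we get $\liminf\|W\|_\cB\ge1-\delta$. We now fix $\lambda$ such that
\begin{equation}\label{eq:W}
\|m\|\ge\|W\|_\cB\ge1-2\delta,\qquad \|m\|+\cC(W[0])<1 .
\end{equation}

\emph{Step 2: the data.} Take $P$ from Proposition~\ref{prop:add}, and $\zeta\in C_c^\infty(B)$ equal to $1$ near $E_{y_0}(m_0)$. Define
\[
v_\Lambda=N\big[m\,(P(\Lambda s_{y_0})-1)\big]=N[m\,P(\Lambda s_{y_0})]-W,\qquad f_\Lambda=\zeta\,v_\Lambda[0].
\]
The Sobolev bounds follow from Lemma~\ref{lem:focus}(i). By Lemma~\ref{lem:upper}(i), (F1) and \eqref{eq:W},
\[
\cC(f_\Lambda)\le\|mP(\Lambda s_{y_0})\|+\cC(W[0])+o(1)\le1\qquad\text{for large }\Lambda .
\]

\emph{Step 3: the ghost is forced.} Suppose that \eqref{eq:ghost} fails for every choice of $c$ and $\Lambda_0$. Then there are $\Lambda_n\to\infty$ and $u_n\in C^2(\OT)$ with
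\[
\cL_{f_{\Lambda_n}}(u_n)^{1/2}=o(\Lambda_n^{1-r_*}),\qquad\|u_n\|_\cB\le K,\qquad\|u_n\|_{L^2(\Omega_T)}\to0 .
\]
Put $e_n=u_n-v_{\Lambda_n}$. Lemma~\ref{lem:focus}(i) gives $e_n\to0$ in $L^2$, and (F1) gives $\cL_0(e_n)^{1/2}=o(\Lambda_n^{1-r_*})$. Since $u_n=-W+e_n+N[mP(\Lambda_ns_{y_0})]$, Proposition~\ref{prop:add} and \eqref{eq:W} yield
\[
K\ge(1-\delta)\big(\|W\|_\cB+\|m\|\big)\ge2(1-\delta)(1-2\delta),
\]
a contradiction. This proves \eqref{eq:ghost}. Applying it to $u=0$ shows that $f_\Lambda\ne0$.

Finally, the energy estimate gives $\|u^*\|_{H^1(\Omega_T)}\le C\|f_\Lambda\|_{\cH^1}$, which is at most $c/2$ after increasing $\Lambda_0$. The statements about networks follow from \eqref{eq:BP} and \eqref{eq:Kmin}.
\end{proof}

\begin{remark}
The proof also identifies the error. Suppose in Step~3 that $u_n\to u$ in $L^2$, instead of $u_n\to0$. Then \eqref{eq:add} gives
\[
\|u-W\|_\cB\le\frac{K}{1-\delta}-(1-2\delta),\qquad\text{while}\qquad\|W\|_\cB\ge1-2\delta .
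\]
For $K$ near $1$ and small $\delta$, the limit is thus close in $\|\cdot\|_\cB$ to the entering wave $W$. The mechanism is elementary. The waveform $P-1$ of the outgoing solution has mean absolute value close to $2$. Adding the ghost changes it into $P$, whose mean absolute value is $1$.
\end{remark}

\subsection{Divergence for generic data}

Let $X^r$ be the closure of $C_c^\infty(B)^2$ in $\cH^r(\R^d)$. The outgoing solution depends continuously on data in $X^1$. Boundary-free PINNs need exactly $k+(d-1)/2$ more derivatives merely to stay bounded.

\begin{theorem}[Critical regularity]\label{thm:generic}
Let $d\ge2$ and $1<K<2$.

\emph{(i)} If $r\ge r_*$ and $f\in X^r$, then every $K$-minimizer satisfies $\|u_\phi\|_{L^\infty(\Omega_T)}\le C\|f\|_{\cH^{r_*}}$, with $C$ independent of $f$ and $\gamma$.

\emph{(ii)} If $1\le r<r_*$, there is a dense $G_\delta$ subset of $X^r$ each of whose elements $f$ has the following property. For some sequence $\gamma_n\to0$, every choice of $K$-minimizers $\phi_n$ of $J_{\gamma_n}$ satisfies
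\[
\cL_f(u_{\phi_n})\to0\qquad\text{and}\qquad\|u_{\phi_n}-u^*\|_{L^2(\Omega_T)}\to\infty .
\]
\end{theorem}

\begin{proof}
(i) Lemma~\ref{lem:upper}(ii) and lower semicontinuity give $\cC(f)\le C\|f\|_{\cH^{r_*}}$. By \eqref{eq:BP} and \eqref{eq:Kmin}, the same type of bound holds for $\|u_\phi\|_\cB$. Comparison with the zero network gives $\cL_f(u_\phi)\le K\cL_f(0)$, hence $\cL_0(u_\phi)^{1/2}\le C\|f\|_{\cH^1}$. Now apply Lemma~\ref{lem:upper}(iii).

(ii) Let $O_n$ be the interior of the set of $f\in X^r$ for which there is $\gamma<1/n$ such that all $K$-minimizers have $\|u_\phi\|_{L^2}>n$. We show that $O_n$ is dense.

Fix $K'\in(K,2)$, and take $c$ and $f_\Lambda$ from Theorem~\ref{thm:ghost} for $K'$. Let $f^0\in C_c^\infty(B)^2$ have outgoing solution $u^0$. Both $\cC(f^0)$ and $\|u^0\|_\cB$ are finite, so we can choose $A>0$ with
\[
K\big(1+\cC(f^0)+A\big)+\|u^0\|_\cB\le K'A,\qquad cA>n+\|u^0\|_{L^2}.
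\]
The data $f'=f^0+Af_\Lambda$ tend to $f^0$ in $X^r$ as $\Lambda\to\infty$. It therefore suffices to prove $f'\in O_n$ for each fixed $\Lambda\ge\Lambda_0$.

Suppose that $\|f-f'\|_{\cH^1}^2<\gamma$, and let $\phi$ be a $K$-minimizer for the data $f$. By \eqref{eq:infJ},
\[
\cL_f(u_\phi)+\gamma\|\phi\|\le\gamma K\big(1+\cC(f^0)+A\big).
\]
Thus $u=(u_\phi-u^0)/A$ satisfies
\[
\|u\|_\cB\le K',\qquad \cL_{f_\Lambda}(u)=A^{-2}\cL_{f'}(u_\phi)\le2\gamma A^{-2}(K'A+1).
\]
For a sufficiently small $\gamma<1/n$, independent of $f$, we can apply \eqref{eq:ghost}. It gives $\|u_\phi\|_{L^2}\ge cA-\|u^0\|_{L^2}>n$. So $f'\in O_n$.

By Baire's theorem, $\bigcap_nO_n$ is a dense $G_\delta$ set, and the error diverges for its elements. The loss tends to zero because \eqref{eq:infJ} and the density of smooth data give $\inf J_\gamma\to0$ as $\gamma\to0$.
\end{proof}

\subsection{Equivalent penalties}

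One might hope to avoid ghosts by measuring the weights differently, or by allowing more slack in the optimization. The next theorem excludes both.

\begin{theorem}\label{thm:equiv}
Let $d\ge2$. For every $M>0$ there is $f\in C_c^\infty(B)^2$ with
\[
\|u^*\|_\cB>M\,\cC(f).
\]
Consequently, replace $\|\phi\|$ in $J_\gamma$ by any penalty $R$ with $C_0^{-1}\|\phi\|\le R(\phi)\le C_0\|\phi\|$, and let $K\ge1$ be arbitrary. Then there are $f\in C_c^\infty(B)^2$ and $c>0$ such that $\|u_\phi-u^*\|_{L^2(\Omega_T)}\ge c$ for all $\gamma>0$ and all $K$-minimizers.
\end{theorem}

\begin{proof}
Let $n$ be odd, and take $P$ from Proposition~\ref{prop:add} with $\delta=1/(4n)$. Take $y_0,y_1,m_0$ from Lemma~\ref{lem:geom} with $\|m_0\|=1$, and let $\zeta\in C_c^\infty(B)$ equal $1$ near $E_{y_0}(m_0)$. We modulate alternately at the two points. For $1\le j\le n$, put
\[
m_j=\begin{cases}m_{j-1}P(\Lambda_js_{y_0}),&j\text{ odd},\\ m_{j-1}P(\Lambda_js_{y_1}),&j\text{ even},\end{cases}
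\qquad v_j=N(m_j-m_{j-1}),
\]
and let $V_j=\sum_{i=0}^j(-1)^{i+1}Nm_i$ for $0\le j\le n$. Choose $\Lambda_1,\dots,\Lambda_n$ one after another, each so large that the following hold.
\begin{itemize}
\item $\big|\|m_j\|-\|m_{j-1}\|\big|\le\frac1{2n}$, so that $\frac12\le\|m_j\|\le2$.
\item $\|V_j\|_\cB\ge(1-\frac1{2n})(\|V_{j-1}\|_\cB+\frac12)$. This is possible by Proposition~\ref{prop:add} with vanishing $e_n$.
\item For odd $j$, the solution $e$ with data $(1-\zeta)v_j[0]$ has $\|e\|_\cB+\cC(e[0])\le1/n$, by (F1).
\item For even $j$, $\cC(v_j[0])\le1/n$, by (F2).
\end{itemize}
Since $(1-\frac1{2n})^n\ge\frac12$, we get $\|V_n\|_\cB\ge n/4$. Let $f=\zeta V_n[0]$, and observe that
\[
V_n=\sum_{j\text{ odd}}v_j=N(m_n-m_0)-\sum_{j\text{ even}}v_j .
\]
The first expression gives $\|u^*-V_n\|_\cB\le1$. The second, together with Lemma~\ref{lem:upper}(i), gives $\cC(f)\le\|m_n\|+\|m_0\|+1\le4$. Taking $n$ large proves the first claim.

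For the second claim, a $K$-minimizer with penalty $R$ has $\|u_\phi\|_\cB\le KC_0^2\,\cC(f)$. This ball is closed in $L^2(\Omega_T)$, and for $M=KC_0^2$ it does not contain $u^*$.
\end{proof}

\section{Examples}\label{sec:ex}

We treat two examples analytically. The first shows that Theorem~\ref{thm:abs} needs the absence of a source. The second shows that a single carrier frequency already suffices to defeat absorption in a square.

\subsection{1D example}

Let $\Omega=(0,1)$, $T=4$ and $f=0$, and replace the residual in the loss by $\Box u-S$. Here
\[
S(x,t)=\chi'(x)\,\chi(t-3/2),
\]
and $\chi\in C_c^\infty(0,1)$ is nonnegative, nonzero and even about $1/2$. The source has integral zero and is even about $t=2$. By d'Alembert's formula, the outgoing solution vanishes in $\Omega$ for $t\le3/2$ and for $t\ge7/2$. Near $x=1$ it is a nonzero compactly supported function of $t-x$. It therefore differs from the incoming solution $u^*(x,4-t)$.

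Suppose that networks converge to $u^*$ in $C^2(\OT)$. Their reflections about $t=2$ have the same path norms, their losses also tend to zero, and they converge to the incoming solution. So the conclusion of Theorem~\ref{thm:abs} cannot hold for this problem.

\subsection{2D example}

Let $\Omega=(0,1)^2$ and $T>1/10$. Put
\[
p_0=\tfrac1{\sqrt2}(1,1),\qquad\ell=\tfrac1{10}(1,-1),\qquad y(\alpha)=\big(\tfrac14,\tfrac14\big)+\tfrac1{10}p_0+\alpha\ell .
\]
Then $y(\alpha)\in\Omega$ for $|\alpha|\le3$. The starting point $y(\alpha)-p_0/10$ lies in $\Omega$ for $\alpha=\pm1$, and outside $\overline\Omega$ for $|\alpha|\ge3$.

Let $m_0\ge0$ be a density with $\|m_0\|=\pi$, supported near the neuron with $p=p_0$ and $s_{y(0)}=1/10$. We consider two equal beams of frequency $\Lambda$, focusing at $y(1)$ and $y(-1)$:
\[
m_\Lambda=\tfrac12m_0\big(\cos\Lambda s_{y(1)}+\cos\Lambda s_{y(-1)}\big),\qquad f_\Lambda=\zeta\,(Nm_\Lambda)[0],
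\]
where $\zeta\in C_c^\infty(\Omega)$ equals $1$ near $E_{y(1)}(m_0)\cup E_{y(-1)}(m_0)$. It turns out to be cheaper to continue the two beams to a longer array, whose next members enter through the sides of the square.

\begin{proposition}
Let $1\le K<2/\sqrt3$ and let the support of $m_0$ be sufficiently small. There is $c>0$ such that, for all large $\Lambda$ and all $\gamma>0$, every $K$-minimizer for $f_\Lambda$ satisfies
\[
\|u_\phi-u^*\|_{L^\infty(\Omega_T)}\ge c\,\|u^*\|_{L^\infty(\Omega_T)} .
\]
\end{proposition}

\begin{proof}
Write $\eta=\Lambda s_{y(0)}$ and $\vartheta=\Lambda p\cdot\ell$, so that $m_\Lambda=m_0\cos\eta\cos\vartheta$ and
\begin{equation}\label{eq:array}
j\eta+l\vartheta=j\Lambda s_{y(l/j)}\qquad(j\ne0).
\end{equation}
The functions $s_{y(0)}$ and $p\cdot\ell$ are coordinates on $S^1\times\R$ near $\supp m_0$. Hence $(\eta,\vartheta)$ becomes equidistributed modulo $2\pi$ under $m_0/\pi$.

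Let $P$ be a Fej\'er kernel with $a:=\av(P\cos)>K\sqrt3/2$, and put $\Pi(\vartheta)=(P(\vartheta)-P(\vartheta+\pi))/(4a)$. Then $\av|\Pi|\le1/(2a)$, and $\Pi(\vartheta)-\cos\vartheta$ contains only harmonics of order at least $3$. If $\supp m_0$ is small, \eqref{eq:array} shows that the corresponding finitely many waves start outside $\overline\Omega$. By (F1), (F2) and Lemma~\ref{lem:upper}(i),
\[
\limsup\cC(f_\Lambda)\le\lim\|m_0\cos\eta\;\Pi(\vartheta)\|\le1/a .
\]

By Lemma~\ref{lem:focus} and (F1), $\|u^*\|_{L^\infty}=O(\Lambda^{-k-1})$. If the claim fails, there is thus a sequence $\Lambda\to\infty$ and there are $K$-minimizers with $\|u_\phi-Nm_\Lambda\|_{L^\infty}=o(\Lambda^{-k-1})$. Let $\mu$ be optimal for $u_\phi$, so that $\limsup\|\mu\|\le K/a<2/\sqrt3$.

Let $\kappa$ be a Fej\'er mean of $\operatorname{sign}\cos$, and let $0\le\chi\le1$ be a smooth cutoff equal to $1$ on $\supp m_0$ and supported close to it. The function
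\[
G=\tfrac2{\sqrt3}\,\chi\,\kappa(\eta)\big(\cos\vartheta-\tfrac16\cos3\vartheta\big)
\]
satisfies $|G|\le1$. Its harmonics have the form \eqref{eq:array} with $|l/j|\le3$. Lemma~\ref{lem:detect}(a), applied to $\mu-m_\Lambda$, gives
\[
\|\mu\|\ge\int G\,d\mu=\int G\,dm_\Lambda+o(1)\to\frac{\pi}{\sqrt3}\av(\kappa\cos).
\]
The right side can be made arbitrarily close to $2/\sqrt3$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined whether two-layer PINNs with a path norm penalty supply their own absorbing boundary for the source-free wave equation. For $ReLU^k$ with $k\ge3$ and smooth data, they do so exactly in one dimension and for radial pulses in odd dimensions. In every dimension $d\ge2$ there are smooth data for which they create waves far larger than the signal, and below the critical regularity they diverge for generic data. Tests in one dimension, or with a single spherical pulse in three, therefore cannot validate the method.

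Several questions remain open. We do not know what happens to radial pulses in even dimensions, or whether absorption fails for generic $C^\infty$ data. Our lower bounds rely on the flat fronts of two-layer networks, and deep networks will require other tools.

\section{Appendix}

\subsection{Appendix for the upper bounds}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
(i) In the formula
\[
Nm(x,t)=2^{-k/2}\iint\sigma(t-p\cdot x-s)\,m(p,s)\,dp\,ds,
\]
replace $\sigma$ by $\epsilon^k\rho(\cdot/\epsilon)$. The result is $\int Nm(x,t-\epsilon t')\,d\varpi(t')$. For $x\in\Omega$, the function $Nm$ and its derivatives grow at most like $1+|t|^k$. By dominated convergence, the result tends to $Nm$ in $C^2(\OT)$ as $\epsilon\to0$. For fixed $\epsilon$, the Riemann sums of the integral in $(p,s)$ are networks. They converge in $C^2(\OT)$, and their path norms tend to $\|m\|$. Adding $q$ costs nothing.

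(ii) Multiply $u[0]$ by a fixed cutoff that is supported in $B'$ and equals $1$ on the $T$-neighborhood of $\Omega$. This does not change $u$ on $\Omega_T$. Call the new data $(\varphi,\psi)$. Fourier inversion in polar coordinates gives $u(x,t)=\int_{S^{d-1}}F(p,t-p\cdot x)\,dp$, where
\[
F(p,s)=\frac1{2(2\pi)^d}\int_\R e^{i\tau s}|\tau|^{d-1}\Big(\hat\varphi(-\tau p)+\frac{\hat\psi(-\tau p)}{i\tau}\Big)d\tau
\]
is smooth and real. By Plancherel's theorem,
\[
\|\partial_s^{k+1}F\|_{L^2}^2\le C\int\big(|\xi|^{2r_*}|\hat\varphi|^2+|\xi|^{2r_*-2}|\hat\psi|^2\big)\,d\xi .
\]
Let $m=2^{k/2}\chi(s)\partial_s^{k+1}F$, where $\chi\in C_c^\infty(\R)$ equals $1$ on an interval containing all values of $t-p\cdot x$ over $\Omega_T$. On that interval $F(p,\cdot)-2^{-k/2}\sigma*m(p,\cdot)$ is a polynomial of degree at most $k$. Hence $u=Nm+q$ on $\Omega_T$ with $q\in\mathbb P_k$, and necessarily $\Box q=0$. The Cauchy--Schwarz inequality bounds $\|m\|$, and (i) completes the proof.

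(iii) Write $u=N\mu+q$ with $\mu$ optimal, so that $\|N\mu\|_{L^\infty(\Omega_T)}\le C\|u\|_\cB$. On a fixed small backward light cone in $\Omega_T$ with base in $\Omega$, the local energy inequality bounds the $L^2$ norm of $u$ by $C\cL_0(u)^{1/2}$. This bounds $q$ on the cone, and all norms on $\mathbb P_k$ are equivalent.
\end{proof}

\subsection{Appendix for exact absorption}\label{app:abs}

\begin{proof}[Proof of Theorem~\ref{thm:abs}]
After a translation, $\supp f\subset\{|x|\le R_0\}$ and $\{|x|<R\}\subset\Omega$ with $R_0<R$. For $d=1$ we center the interval $\Omega$ at the origin.

\emph{Step 1: the cost of $u^*$.} We describe $u^*$ by a one-dimensional wave
\[
U(\eta,t)=F(t-\eta)+G(t+\eta),\qquad F',G'\in C^\infty(\R)\text{ supported in }[-R_0,R_0].
\]
For $d=1$, take $U=u^*$. For odd $d\ge3$, the Radon inversion formula \cite{Hel} writes a radial test function $\varphi$ as $\av_{p\in S^{d-1}}\Phi(p\cdot x)$, where $\Phi$ is a constant times the $(d-1)$-st derivative of the Radon transform of $\varphi$. So $\Phi$ is even and supported in $[-R_0,R_0]$. Do the same for $\psi$, and let $U$ have these two profiles as data. Then $U$ is even in $\eta$ and $u^*(x,t)=\av_pU(p\cdot x,t)$.

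In both cases $u^*=Nm^*+\text{const}$, with a density $m^*$ supported in $|s|\le R_0$ and
\[
\|m^*\|\le A:=2^{k/2}\big(\|F^{(k+1)}\|_{L^1}+\|G^{(k+1)}\|_{L^1}\big).
\]
Thus $\cC(f)\le A$. By \eqref{eq:Kmin}, the last sentence of the theorem follows from its main assertion.

\emph{Step 2: compactness.} Write $u_{\phi_n}=N\mu_n+q_n$ with optimal measures $\mu_n$. These are bounded and supported in a fixed compact set, and the $q_n$ are bounded by Lemma~\ref{lem:upper}(iii). Since $k\ge3$, the function $\sigma(\theta\cdot z-b)$ depends continuously on $(\theta,b)$ in $C^2(\OT)$. So every subsequence has a further subsequence that converges in $C^2(\OT)$ to some
\[
u=N\mu+q,\qquad\|\mu\|\le A,\qquad\cL_f(u)=0 .
\]
By finite speed of propagation, $u=u^*$ on $\{|x|<R-t,\ 0<t<T\}$. We must extend this equality to $\Omega_T$.

\emph{Step 3: the support of $\mu$.} For $d=1$ put $\tilde U=u$. For $d\ge3$, the average of $N\mu+q$ over rotations of $x$ equals $\av_p\tilde U(p\cdot x,t)$, where
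\[
\tilde U(\eta,t)=\frac12\sum_\pm\int\sigma(\pm|\theta_x|\eta+\theta_tt-b)\,d\mu+\tilde q(\eta,t)
\]
and $\tilde q$ is a polynomial of degree at most $k$, even in $\eta$. For an even continuous function $\Phi$ and $\varrho=|x|$,
\[
\varrho^{d-2}\av_p\Phi(p\cdot x)=c_d\int_0^\varrho(\varrho^2-\eta^2)^{(d-3)/2}\Phi(\eta)\,d\eta .
\]
Applying $(\varrho^{-1}\partial_\varrho)^{(d-1)/2}$ gives a nonzero multiple of $\Phi(\varrho)/\varrho$, so the average on a ball determines $\Phi$ on the corresponding interval. In both cases, therefore, $\tilde U=U$ on $\{|\eta|<R-t,\ 0<t<T\}$.

Let $\partial_\pm=(\partial_t\pm\partial_\eta)/\sqrt2$. Choose $0<t_1<\min\{T,(R-R_0)/4\}$ such that the identities $\partial_\pm^k\tilde U=\partial_\pm^kU$ hold almost everywhere on the segment $I=\{|\eta|<R_0+2t_1,\ t=t_1\}$. The total variations of $\partial_+^kU$ and $\partial_-^kU$ along $I$ add up to $A$.

Under $\partial_+^k$ and $\partial_-^k$, each ridge function in $\tilde U$ becomes a step function along $I$, and the polynomial becomes a constant. The two step heights add up to $|\alpha_+|^k+|\alpha_-|^k$, where $\alpha_\pm=(\theta_t\pm|\theta_x|)/\sqrt2$. A step can occur in $I$ only for neurons in
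\[
Z=\{|b-\theta_tt_1|\le|\theta_x|(R_0+2t_1)\}.
\]
Since $\alpha_+^2+\alpha_-^2=1$, we obtain
\[
A\le\int_Z\big(|\alpha_+|^k+|\alpha_-|^k\big)\,d|\mu|\le\|\mu\|\le A .
\]
As $k\ge3$, the integrand equals $1$ only if $\theta_t=|\theta_x|$. Hence $\mu$ is carried by $\{|p|=1,\ |s|\le R_1\}$, where $R_1=R_0+3t_1<R$.

\emph{Step 4: uniqueness.} On $\Omega_T$ we have $u-u^*=w:=N\nu+q'$, where $\nu=\mu-m^*$ is carried by the same set and $q'\in\mathbb P_k$. Since $\Box N\nu=0$, also $\Box q'=0$. So $w$ is a $C^2$ solution on all of $\R^{d+1}$. Its data vanish for $|x|<R$, and thus $w=0$ on the double cone $\{|x|+|t|<R\}$.

On each of the sets $\{\pm t>R_1+|x|\}$ the function $w$ is a polynomial. Both sets meet the double cone, so both polynomials vanish. Consequently $w(x,t)=0$ for $|x|<(R-R_1)/2$ and all $t\in\R$. Apply $\partial_t^{k+1}$ and take the Fourier transform in $t$:
\[
\int e^{-i\tau(p\cdot x+s)}\,d\nu(p,s)=0\qquad\text{for }|x|<(R-R_1)/2,\ \tau\in\R .
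\]
The Fourier transform of the compactly supported measure $\nu$ is real analytic on $\R^{d+1}$ and vanishes on an open set. Hence $\nu=0$, then $q'=0$, and $u=u^*$.
\end{proof}

\subsection{Appendix for focusing waves}\label{app:focus}

\begin{proof}[Proof of Lemma~\ref{lem:focus}]
Translate so that $y=0$ and $s_y=s$. By linearity it suffices to treat $v=N[me^{i\tau s}]$ with $\tau=j\Lambda$ for a fixed integer $j\ne0$. We have $v=2^{-k/2}\int\Phi(p,t-p\cdot x)\,dp$, where $\Phi$ solves $\partial_s^{k+1}\Phi=me^{i\tau s}$ and vanishes for $s\le0$.

For a given $n$, put $a=\sum_{l<n}\binom{-k-1}{l}(i\tau)^{-l}\partial_s^lm$. Then
\[
\partial_s^{k+1}\big((i\tau)^{-k-1}e^{i\tau s}a\big)=e^{i\tau s}(m+\tau^{-n}a'),
\]
where $a$ and $a'$ are supported in $\supp m$ and bounded in $C^\infty$ uniformly in $\tau$. Up to an error $O(|\tau|^{l-n})$ in $C^l_{\rm loc}$ for each $l$, we thus have
\[
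v(x,t)=2^{-k/2}(i\tau)^{-k-1}e^{i\tau t}\int_{S^{d-1}}e^{-i\tau p\cdot x}a(p,t-p\cdot x)\,dp .
\]
This gives the $L^\infty$ bound. A derivative of order $l$ of this expression, evaluated at $t=0$, has the form
\[
\tau^{l-k-1}\int_{S^{d-1}}e^{-i\tau p\cdot x}a_l(p,-p\cdot x)\,dp ,
\]
with an amplitude $a_l$ of the same kind. It vanishes for $x$ near $0$, because $s>0$ on $\supp m$.

For other $x$, the phase has the two nondegenerate critical points $p=\pm x/|x|$. By stationary phase \cite[Section 7.7]{Hor}, the integral is $O(|\tau|^{-(d-1)/2})$ locally uniformly in $x$. So the derivative is $O(|\tau|^{l-r_*})$, and interpolation gives (i).

A critical point lies in the support of the amplitude only if $x=-sp$ for some $(p,s)\in\supp m$, that is, only if $x\in E_0(m)$. Away from this set, repeated integration by parts gives (ii).
\end{proof}

\subsection{Appendix for the lower bound}\label{app:detect}

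\begin{proof}[Proof of Lemma~\ref{lem:detect}]
Translate so that $y=0$. Put $G=(1+|p|^2)^{k/2}g$ and
\[
\check G(X,s)=(2\pi)^{-d}\int e^{-ip\cdot X}G(p,s)\,dp .
\]
This is a Schwartz function. It vanishes unless $s$ lies in a compact interval $[t_-,t_+]\subset(0,T)$. Choose $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near $0$ and supported in $\{|x|\le\epsilon\}$. In case (c) we arrange that $t_++\epsilon<\dist(0,\partial\Omega)$. Define
\[
H_\tau=(-\partial_t)^k\big[e^{i\tau t}|\tau|^d\check G(\tau x,t)\big],\qquad h_\tau=-\zeta\,\partial_tH_\tau .
\]

Being a $(k+1)$-st time derivative, $h_\tau$ annihilates $\mathbb P_k$ and the neurons with $\theta_t=0$. For the other neurons, $\sigma^{(k+1)}$ is the Dirac mass, and so
\[
N^*h_\tau(p,s)=(1+|p|^2)^{-k/2}e^{i\tau s}\int\zeta(X/\tau)\,e^{ip\cdot X}\,\check G\Big(X,s+\frac{p\cdot X}{\tau}\Big)\,dX .
\]
Removing $\zeta$ changes the integral by $O(|\tau|^{-1})$, uniformly in $(p,s)$. We then distinguish two cases.
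\begin{itemize}
\item If $|p|\le|\tau|^{1/2}$, the mean value theorem shows that the integral is $G(p,s)+O(|\tau|^{-1/2})$.
\item If $|p|>|\tau|^{1/2}$, one integration by parts in the direction of $p$ bounds the integral by $C(|p|^{-1}+|\tau|^{-1})$. Also $|G(p,s)|\le C|p|^{-1}$.
\end{itemize}
Thus $\sup|N^*h_\tau-ge^{i\tau s}|\le C|\tau|^{-1/2}$, which proves \eqref{eq:detect}.

Part (a) follows from $\|h_\tau\|_{L^1}\le C|\tau|^{k+1}$. For (b), move the $k+1$ time derivatives onto $u$ and integrate by parts once more against $e^{i\tau t}$. This gives $O(|\tau|^{-1})$.

For (c), choose $\zeta_1\in C_c^\infty(\Omega)$ equal to $1$ on $\{|x|\le t_++\epsilon\}$. Let $\tilde u$ solve the wave equation on $\R^d\times(0,T)$ with data $(u_0,u_1)=\zeta_1u[0]$ and source $S=1_{\Omega_T}\Box u$. By finite speed of propagation, $\tilde u=u$ on $\supp h_\tau$, and therefore
\[
\langle u,h_\tau\rangle=\langle\tilde u_t,\zeta H_\tau\rangle .
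\]
We have $\|\tilde u_t\|_{L^2}\le C\cL_0(u)^{1/2}$ and $\|(1-\zeta)H_\tau\|_{L^2}\le C$, so $\zeta$ may be dropped. The spatial Fourier transforms are
\begin{align*}
\widehat{\tilde u_t}(\xi,t)&=-|\xi|\sin(t|\xi|)\,\hat u_0+\cos(t|\xi|)\,\hat u_1+\int_0^t\cos\big((t-t')|\xi|\big)\hat S(\xi,t')\,dt',\\
\hat H_\tau(\xi,t)&=(-\partial_t)^k\big[e^{i\tau t}G(-\xi/\tau,t)\big].
\end{align*}
The second vanishes for $|\xi|>C|\tau|$. One integration by parts in $t$ gives, uniformly in $t'\in[0,T]$,
\[
\Big|\int_{t'}^Te^{\pm it|\xi|}\hat H_\tau(-\xi,t)\,dt\Big|\le\frac{C|\tau|^k}{1+\big||\xi|-|\tau|\big|}\,1_{|\xi|\le C|\tau|}.
\]
The $L^2(\R^d)$ norm of the right side is at most $C|\tau|^{k+(d-1)/2}=C|\tau|^{r_*-1}$. By Plancherel's theorem, Fubini's theorem and the Cauchy--Schwarz inequality,
\[
|\langle\tilde u_t,H_\tau\rangle|\le C|\tau|^{r_*-1}\Big(\|\nabla u_0\|_{L^2}+\|u_1\|_{L^2}+\int_0^T\|S(\cdot,t')\|_{L^2}\,dt'\Big)\le C|\tau|^{r_*-1}\cL_0(u)^{1/2}.\qedhere
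\]
\end{proof}

\end{document}
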